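# A TRUST REGION METHOD FOR CONSTRAINED OPTIMIZATION WHICH CONVERGES SUPERLINEARLY WITHOUT CORRECTION STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Zhu proved two-step Q-superlinear convergence of a nonmonotonic reduced Hessian method which uses correction steps against the Maratos effect. We show that neither corrections nor nonmonotonicity are needed if the normal step leaves a small, controlled constraint violation. Suppose that the iterates lie in a compact set on which the constraint gradients are independent, and that an accumulation point satisfies the second-order sufficient condition. Under the matrix assumptions of Zhang and Zhu, every late iteration then accepts its first trial point and reduces the $l_1$ penalty function, and the rate is two-step Q-superlinear. It becomes one-step Q-superlinear if an arbitrarily slowly growing number of vectors is stored. For Lipschitz continuous Hessians we also give an updating scheme with fixed storage which attains the one-step rate with no assumption on the generated matrices. In each case a late iteration evaluates the functions and their gradients at one point only.

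## 1. Introduction

The problem studied here is

$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$ are twice continuously differentiable and $1\le m<n$. Write $g=\nabla f$, $A=[\nabla c_1,\dots,\nabla c_m]$ and $t=n-m$. Where $A$ has full column rank, let $A=YR$ with $R$ upper triangular and $[Y\ Z]$ orthogonal. Let $\lambda=R^{-1}Y^Tg$ be the least squares multiplier, and let $W$ be the Hessian in $x$ of $L(x,\lambda)=f(x)-\lambda^Tc(x)$ at this multiplier. Subscripts $k$ and $*$ denote values at $x_k$ and $x_*$, and $\tilde g_k=Z_k^Tg_k$.

The reduced Hessian step of Nocedal and Overton [17] is

$$p_k=Y_kp_k^y+Z_kp_k^z,\qquad R_k^Tp_k^y=-c_k,\qquad B_kp_k^z=-\tilde g_k, \tag{2}$$

where $B_k\in\Re^{t\times t}$ approximates $Z_k^TW_kZ_k$. Zhang and Zhu [25] combined it with a trust region, occasional correction steps and a nonmonotonic test on the penalty function

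$$\phi(x)=f(x)+\sum_{i=1}^m r_i|c_i(x)|. \tag{3}$$

Their Theorem 4.1 gives two-step Q-superlinear convergence. It assumes that the iterates lie in a compact set on which $A$ has full rank, that $B_k$ and $B_k^{-1}$ are bounded, that $x_k$ tends to a point where the second-order sufficient condition holds and $Z^Tg$ is continuous, and that

$$\|(B_k-Z_k^TW_kZ_k)p_k^z\|=o(\|x_{k+1}-x_k\|). \tag{4}$$

Two classical difficulties limit results of this kind. The first is the Maratos effect [15]: the step (2) may increase $\phi$ arbitrarily close to the solution. The usual remedies are to correct the step with a second evaluation of $c$ [6, 16], to let $\phi$ increase temporarily [7], or to judge steps by a function containing multiplier estimates [2, 20, 21]. Panier and Tits [19] showed that, with a nonmonotone line search, corrections are needed only finitely often. Their method keeps the corrections to start this process, and it lets $\phi$ increase.

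The second difficulty is that (2) ignores the cross term $Z_k^TW_kY_kp_k^y$. Byrd [4] and Yuan [24] showed that its rate can therefore be only two-step superlinear. A one-step rate has been obtained with two constraint evaluations per iteration [5, 9], or by approximating the whole $t\times n$ matrix $Z^TW$ [12, 17]. Biegler, Nocedal and Schmid [1] represent the cross term by a vector, as we shall. They compute it from a $t\times n$ Broyden matrix or from additional gradients, and their rate theorem assumes unit steps. Recent rate results such as [14] and [23] concern, respectively, linear constraints and a local method with exact Hessians.

A one-step rate for the auxiliary points $x_k+p_k$ is also stated in [25], by reference to an earlier argument. In a run without corrections these points are simply the iterates generated by (2), for which that rate fails in general, so we make no use of this statement.

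One device removes both difficulties. Let $\pi$ be the Karush-Kuhn-Tucker residual. The error in the model of $\phi$ is of order $\pi^2$, while the normal step gains a multiple of $\|c\|$. The Maratos effect is thus confined to points with $\|c\|=O(\pi^2)$, and a full normal step may lead to just such a point. We stop the normal step at a violation of order $\pi^a$, with $a<2$, and prove that the iterates then leave this region for good. Moreover $c_{k+1}$ becomes almost parallel to $c_k$, so that the cross term is needed in a single direction only.

Several ingredients are borrowed. That corrections are unnecessary when the normal step is large is used in [6] and [25]. Normal steps are shortened to fit a trust region in [22] and [6]. Linearized inequalities are shifted by a power of the step length in [18], to preserve feasibility, and sequential penalty methods [10] also approach the solution through infeasible points. To our knowledge, however, no earlier reduced Hessian method has been proved Q-superlinearly convergent with a monotone test on (3) and one evaluation per iteration.

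Section 2 describes the algorithm and Section 3 proves its global convergence. Section 4 establishes the two-step and one-step rates under assumptions no stronger than those listed above. Section 5 removes the assumptions on $B_k$ when the Hessians are Lipschitz continuous. Section 6 shows that merely deleting the corrections from [25] can destroy superlinear convergence, for any fixed memory.

The norm $\|\cdot\|$ is Euclidean. The letters $C$ and $\kappa$ denote positive constants, not always the same, which are independent of $k$ and of the trust region radius.

## 2. Algorithm

Define

$$P=ZZ^T=I-A(A^TA)^{-1}A^T,\qquad G=Pg=g-A\lambda,\qquad \pi=\|c\|+\|G\|.$$

These do not depend on the choice of $Z$, and $\|G_k\|=\|\tilde g_k\|$. Both $P$ and $G$ are continuously differentiable where $A$ has full rank. Put $\bar\pi_k=\min\{1,\pi_k\}$ and $v_k=c_k/\|c_k\|$. If $c_k=0$, then $v_k$ is any unit vector.

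Fix $0<\omega\le\frac12$ and $\frac32\le a<b<2$. Iteration $k$ is of

- type I if $\|c_k\|<\omega\bar\pi_k^b$,
- type II if $\omega\bar\pi_k^b\le\|c_k\|<\bar\pi_k^a$,
- type III if $\|c_k\|\ge\bar\pi_k^a$.

A trial step for the radius $\delta$ has the form

$$p=Z_kp^z-\sigma Y_kR_k^{-T}v_k,\qquad\text{so that}\qquad c_k+A_k^Tp=(\|c_k\|-\sigma)v_k. \tag{5}$$

Let $B_k$ be symmetric positive definite. Let $w_k\in\Re^t$ be an estimate of the cross term per unit of $\sigma$, with $w_k=0$ in types I and II. Set $\hat g=\tilde g_k+\sigma w_k$. The vector $p^z$ approximately maximizes

$$q=-\hat g^Tp^z-\tfrac12(p^z)^TB_kp^z\quad\text{subject to}\quad\|p^z\|\le\delta .$$

We require $p^z=-B_k^{-1}\hat g$ whenever this vector has norm at most $\delta$. In all cases we require

$$\|p^z\|\le\min\{\delta,\|B_k^{-1}\hat g\|\},\qquad q\ge\tfrac12\|\hat g\|\min\{\delta,\|\hat g\|/\|B_k\|\}. \tag{6}$$

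The dogleg steps used in [25] have these properties.

In types II and III we choose, before computing $p^z$,

$$\sigma=\min\{\|c_k\|-\omega\zeta_k,\ \delta/\|R_k^{-T}v_k\|\},\qquad \zeta_k=\min\{\|c_k\|,\bar\pi_k^a\}. \tag{7}$$

In type I we have $\hat g=\tilde g_k$, so we can compute $p^z$ first and then take

$$\sigma=-q/(4\|r\|). \tag{8}$$

Thus a type I step spends part of the tangential gain on increasing the violation.

The actual and predicted reductions are

$$\Delta\phi=\phi(x_k)-\phi(x_k+p),\qquad \Delta\psi=q+\sigma\mu_k,\qquad\text{where }\ \mu_k=\lambda_k^Tv_k+\sum_{i=1}^m r_i|v_{k,i}|. \tag{9}$$

The algorithm is as follows.

1. Choose $\omega,a,b$ as above, $\eta,\gamma\in(0,1)$, $0<\delta_{\min}\le\delta_{\max}$, $\rho>0$, an integer $M\ge0$, positive weights $r_i$ and a point $x_0$. Set $k=0$ and $M_0=0$.

2. If $\pi_k=0$, stop. For each $i$ with $r_i<|\lambda_{k,i}|+\rho$, replace $r_i$ by $\max\{r_i,|\lambda_{k,i}|\}+\rho$. With these weights let $\Phi_k=\max_{0\le j\le M_k}\phi(x_{k-j})$.

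3. Determine the type. Choose $B_k$, $w_k$ and any $\delta\in[\delta_{\min},\delta_{\max}]$.

4. Compute $p$ from (5)–(8). Accept it if
$$\phi(x_k+p)\le\Phi_k-\eta\Delta\psi \tag{10}$$
and, in type I only, also
$$\|c(x_k+p)\|>\|c_k\|. \tag{11}$$
Otherwise replace $\delta$ by $\gamma\delta$ and repeat this step.

5. Set $x_{k+1}=x_k+p$ and choose an integer $0\le M_{k+1}\le\min\{M_k+1,M\}$. Increase $k$ by one and go to step 2.

Quantities belonging to the accepted step carry the subscript $k$, and $\theta_k=\Delta\phi_k/\Delta\psi_k$. The weights and the test (10) follow [25]. The choice $M=0$ gives a monotone method, and it is covered by all our theorems. Starting each iteration with a radius of at least $\delta_{\min}$ is a standard safeguard (see [8]).

From now on we suppose that the algorithm does not stop at a Karush-Kuhn-Tucker point.

## 3. Global convergence

Put $\Gamma_k=\log(e+1/\pi_k)\ge1$.

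**ASSUMPTION H1.** The iterates lie in a compact set on which $A(x)$ has full column rank.

**ASSUMPTION H2.** There is $\beta\ge1$ such that $\max\{\|B_k\|,\|B_k^{-1}\|,\|w_k\|\}\le\beta\Gamma_k$ for all $k$.

By H1, the quantities $\pi_k$, $\lambda_k$, $R_k$ and $R_k^{-1}$ are bounded. Each change of a weight adds at least $\rho$, so the weights are eventually constant. Since $r_i\ge|\lambda_{k,i}|+\rho$ in iteration $k$,

$$\rho\le\mu_k\le2\|r\|. \tag{12}$$

**LEMMA 3.1.** *Under* H1 *and* H2, *every trial step satisfies*

$$|\sigma|\le C\|p\|,\qquad \|p\|\le C\min\{\delta,\Gamma_k^2\pi_k\}, \tag{13}$$

$$\Delta\psi\ge\kappa\pi_k\min\{\delta,\pi_k/\Gamma_k\}, \tag{14}$$

$$\|c(x_k+p)-(\|c_k\|-\sigma)v_k\|\le C\|p\|^2,\qquad |\Delta\phi-\Delta\psi|\le C\Gamma_k\|p\|^2. \tag{15}$$

PROOF. By (5), $|\sigma|=\|A_k^Tp\|\le C\|p\|$.

In type I, $\|c_k\|<\pi_k/2$ and hence $\|\tilde g_k\|\ge\pi_k/2$. As $0<q\le\|\tilde g_k\|\|p^z\|$, we have

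$$|\sigma|\le C\pi_k\|p^z\|. \tag{16}$$

Together with (6) and H2 this gives (13). By (8) and (12), $q/2\le\Delta\psi\le q$, so (14) follows from (6).

In types II and III we have $0<\sigma\le\|c_k\|$, and the normal part of $p$ has length at most $\delta$. Also $\|\hat g\|\le C\Gamma_k\pi_k$. This gives (13). Furthermore $\|c_k\|\ge\omega\bar\pi_k^2\ge\kappa\pi_k^2$, and so

$$\Delta\psi\ge\rho\sigma\ge\kappa\min\{\|c_k\|,\delta\}\ge\kappa\pi_k\min\{\pi_k,\delta\}.$$

This proves (14).

By (13) all trial points lie in a bounded set, so Taylor's theorem and (5) give the first bound in (15). Since $g_k^Tp=\tilde g_k^Tp^z-\sigma\lambda_k^Tv_k$ and $\|c_k\|-\sigma\ge0$, they also give

$$\Delta\phi=-\tilde g_k^Tp^z+\sigma\mu_k+O(\|p\|^2)=\Delta\psi+\sigma w_k^Tp^z+\tfrac12(p^z)^TB_kp^z+O(\|p\|^2).$$

The second bound in (15) now follows from H2 and (13). ∎

**LEMMA 3.2.** *Under* H1 *and* H2, *step* 4 *ends after finitely many trials, and*

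$$\Delta\psi_k\ge\kappa\pi_k^2/\Gamma_k. \tag{17}$$

PROOF. Let $\delta\le\kappa_1\pi_k/\Gamma_k$ with $\kappa_1\le1$. By Lemma 3.1,

$$\Delta\psi\ge\kappa\pi_k\delta,\qquad |\Delta\phi-\Delta\psi|\le C\kappa_1\pi_k\delta.$$

If $\kappa_1$ is small enough, independently of $k$, then $\Delta\phi\ge\eta\Delta\psi$, which implies (10). In type I we also have $|\sigma|\ge\Delta\psi/(4\|r\|)\ge\kappa\pi_k\delta$. Hence, for $\kappa_1$ small enough,

$$\|c(x_k+p)\|\ge\|c_k\|+\kappa\pi_k\delta-C\delta^2>\|c_k\|.$$

The accepted radius is therefore at least $\min\{\delta_{\min},\gamma\kappa_1\pi_k/\Gamma_k\}\ge\kappa\pi_k/\Gamma_k$. Now (14) gives (17). ∎

**THEOREM 3.1.** *Under* H1 *and* H2, *$\pi_k\to0$ and $p_k\to0$. In particular, every accumulation point is a Karush-Kuhn-Tucker point.*

PROOF. By (17) and (13), along any subsequence,

$$\Delta\psi_k\to0\quad\text{implies}\quad\pi_k\to0\ \text{ and }\ p_k\to0. \tag{18}$$

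We now use the argument of [11]. Once the weights are constant, (10) and $M_{k+1}\le M_k+1$ show that $\Phi_k$ is nonincreasing. It has a finite limit $\Phi_\infty$. Write $\Phi_k=\phi(x_{l(k)})$ with $k-M\le l(k)\le k$.

We claim that $\phi(x_{l(k)-j})\to\Phi_\infty$ for each fixed $j\ge0$. This is clear for $j=0$. If it holds for $j$, put $i=l(k)-j-1$. Then $\eta\Delta\psi_i\le\Phi_i-\phi(x_{i+1})\to0$, so $p_i\to0$ by (18). Uniform continuity of $\phi$ on compact sets gives the claim for $j+1$.

Every $k$ equals $l(k+M)-j$ for some $0\le j\le M$. Hence $\phi(x_k)\to\Phi_\infty$. By (10), $\Delta\psi_k\to0$, and (18) completes the proof. ∎

Consequently $\Gamma_k\to\infty$, while $\Gamma_k^N\pi_k^\epsilon\to0$ for all $N,\epsilon>0$. We use this repeatedly.

## 4. Superlinear convergence rate

**ASSUMPTION H3.** The matrix $Z_*^TW_*Z_*$ is positive definite at some accumulation point $x_*$.

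Let $e_k=\|x_k-x_*\|$ and define

$$H_k=Z_k^TW_*Z_k,\qquad h_k=-Z_k^TW_*A_k(A_k^TA_k)^{-1}v_k,$$

$$y_k=Z_k^T(G_{k+1}-G_k),\qquad \xi_k=y_k-B_kp_k^z-\sigma_kw_k .$$

The vectors $y_k$ and $\xi_k$ can be computed without additional evaluations.

**LEMMA 4.1.** *Under* H1–H3, *$x_k\to x_*$. For large $k$,*

$$\kappa e_k\le\pi_k\le Ce_k,\qquad \|p_k\|\le C(\pi_k+\pi_{k+1}),\qquad \pi_{k+1}\le C\Gamma_k^2\pi_k, \tag{19}$$

$$y_k=H_kp_k^z+\sigma_kh_k+o(\|p_k\|). \tag{20}$$

*If the Hessians of $f$ and the $c_i$ are Lipschitz continuous near $x_*$, the remainder in* (20) *is $O(\Gamma_k^2\pi_k\|p_k\|)$.*

PROOF. By Theorem 3.1, $G_*=0$ and $c_*=0$. Differentiating $G=PG$ and $G=g-A\lambda$ at $x_*$, we obtain

$$G'(x_*)=P_*\big(W_*-A_*\lambda'(x_*)\big)=P_*W_*.$$

By H3 the map $d\mapsto(P_*W_*d,A_*^Td)$ is injective. So $\kappa\|x-x_*\|\le\pi(x)\le C\|x-x_*\|$ in a ball about $x_*$.

Since $\pi_k\to0$ and $p_k\to0$, a sufficiently late iterate in this ball is followed by another one in it. Hence $x_k\to x_*$, and the first part of (19) holds. The other parts follow from $\|p_k\|\le e_k+e_{k+1}$, $e_{k+1}\le e_k+\|p_k\|$ and (13).

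Next, $G_{k+1}-G_k=P_*W_*p_k+o(\|p_k\|)$ and $Z_k^TP_*=Z_k^T+O(e_k)$. With (5) and $Y_kR_k^{-T}=A_k(A_k^TA_k)^{-1}$ this gives (20). For Lipschitz Hessians, $G'$ is Lipschitz near $x_*$ and the remainder is $O((e_k+e_{k+1})\|p_k\|)$. Now apply (19). ∎

**LEMMA 4.2.** *Assume* H1–H3 *and let $k\to\infty$ through iterations of types* II *and* III. *Then the first trial step is eventually accepted, $\sigma_k\ge\|c_k\|/2$ for large $k$, and $\theta_k\to1$. Moreover, for large $k$,*

$$\|c_{k+1}\|=(1+o(1))\,\omega\zeta_k,\qquad \|v_{k+1}-v_k\|\le C\Gamma_k^4\pi_k^{2-b}, \tag{21}$$

$$\pi_{k+1}\le2\|\xi_k\|+\pi_k^a. \tag{22}$$

*Along any subsequence of these iterations on which $\xi_k=o(\|p_k\|+\pi_k)$, we have $\pi_{k+1}=o(\pi_k)$.*

PROOF. The first radius is at least $\delta_{\min}$, whereas $c_k\to0$ and $\|B_k^{-1}\hat g\|\le C\Gamma_k^2\pi_k\to0$. So for large $k$ the first trial has

$$\sigma=\|c_k\|-\omega\zeta_k\ge\|c_k\|/2,\qquad B_kp^z=-\tilde g_k-\sigma w_k. \tag{23}$$

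Therefore $\Delta\psi\ge\rho\sigma\ge\frac12\rho\omega\pi_k^b$. By (13) and (15), $|\Delta\phi-\Delta\psi|\le C\Gamma_k^5\pi_k^2$. As $b<2$, the ratio $\Delta\phi/\Delta\psi$ tends to 1, and the step is accepted.

Since $\zeta_k\ge\omega\pi_k^b$, (13) and (15) also give

$$c_{k+1}=\omega\zeta_kv_k+O(\Gamma_k^4\pi_k^2)=\omega\zeta_k\big(v_k+O(\Gamma_k^4\pi_k^{2-b})\big).$$

This proves (21). In particular $\|c_{k+1}\|\le\pi_k^a$.

By (23), $\xi_k=Z_k^TG_{k+1}$. Thus

$$\|\xi_k\|=\|P_kG_{k+1}\|\ge(1-\|P_k-P_{k+1}\|)\|G_{k+1}\|\ge\tfrac12\|G_{k+1}\|,$$

which proves (22). If $\xi_k=o(\|p_k\|+\pi_k)$, then (19) and (22) give $\pi_{k+1}=o(\pi_k+\pi_{k+1})$. This is the last assertion. ∎

The next lemma is the central one. It shows that the iterates leave the region of the Maratos effect and never return.

**LEMMA 4.3.** *Assume* H1–H3, *and suppose that $\xi_k=o(\|p_k\|+\pi_k)$ along the iterations of type* II, *if there are infinitely many. Then only finitely many iterations are of type* I, *and*

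$$\sum_k\Gamma_k\|v_{k+1}-v_k\|<\infty. \tag{24}$$

*Furthermore, the following property holds.*

(P) *The ratio $\theta_k$ tends to* 1. *For all large $k$ the first trial step is accepted, the trust region is inactive and $\phi(x_{k+1})<\phi(x_k)$.*

PROOF. Let $k$ be large. If $k$ is of type II, then (21) gives

$$\|c_{k+1}\|\ge\tfrac12\omega\|c_k\|\ge\tfrac12\omega^2\pi_k^b,$$

while $\pi_{k+1}=o(\pi_k)$ by Lemma 4.2. If $k$ is of type III, then $\|c_{k+1}\|\ge\frac12\omega\pi_k^a$, while (19) and $a<b$ give

$$\pi_{k+1}^b\le C\Gamma_k^{2b}\pi_k^b=o(\pi_k^a).$$

In both cases $\|c_{k+1}\|\ge\omega\pi_{k+1}^b$, so iteration $k+1$ is not of type I.

It follows that either all late iterations are of type I or none is. In the first case (11) makes $\|c_k\|$ strictly increasing from some index on, which contradicts $c_k\to0$. So the second case holds, and Lemma 4.2 gives (P).

By (21), $\|c_{k+1}\|\le\frac34\|c_k\|$ for large $k$. Since $\omega\pi_k^b\le\|c_k\|$, every positive power of $\pi_k$ is summable. The second part of (21) now gives (24). ∎

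**THEOREM 4.1.** *Assume* H1–H3 *and* (4). *Then, for every $M\ge0$, $x_k\to x_*$ and* (P) *holds. If $w_k=0$ for all $k$, then*

$$\|x_{k+2}-x_*\|/\|x_k-x_*\|\to0 .$$

PROOF. Since $W_k\to W_*$, (4) and (20) give

$$\xi_k=\sigma_k(h_k-w_k)+o(\|p_k\|). \tag{25}$$

In type II, $w_k=0$ and $0<\sigma_k\le\pi_k^a$. Hence Lemma 4.3 applies and (P) holds.

If $w_k=0$ for all $k$, then (19), (22) and (25) yield $\pi_{k+1}\le C\|c_k\|+o(\pi_k)$. In particular $\pi_{k+1}=O(\pi_k)$. Using the same inequality at $k+1$, together with $\|c_{k+1}\|\le\pi_k^a$, we obtain $\pi_{k+2}=o(\pi_k)$. The result follows from (19). ∎

By (24), $v_k$ converges. The cross term can therefore be estimated from earlier steps, and we do this as follows.

*Rule A.* Choose integers $N_k\ge0$ which increase to infinity, as slowly as desired. Keep vectors $z^{(0)},z^{(1)},\ldots\in\Re^n$, initially zero. In an iteration of type III let

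$$i(k)=\lfloor\log_2(\pi_k/\|c_k\|)\rfloor .$$

If $i(k)>N_k$, take $w_k=0$. Otherwise let $w_k$ be the projection of $Z_k^Tz^{(i(k))}$ onto the ball of radius $\Gamma_k$ about the origin, and after the step overwrite

$$z^{(i(k))}\leftarrow Z_k(y_k-B_kp_k^z)/\sigma_k .$$

At most $N_k+1$ vectors are in use at iteration $k$.

**THEOREM 4.2.** *Assume* H1–H3 *and* (4), *and let $w_k$ be given by Rule* A. *Then, for every $M\ge0$,* (P) *holds and*

$$\|x_{k+1}-x_*\|/\|x_k-x_*\|\to0 .$$

PROOF. As in Theorem 4.1, (25) and the conclusions of Lemma 4.3 hold. Hence the sequence

$$Z_kh_k=-P_kW_*A_k(A_k^TA_k)^{-1}v_k \tag{26}$$

converges. Put $\tau_k=\|c_k\|/\pi_k$ and $D_k=\tau_k\|w_k-h_k\|$. For large $k$, (25) gives

$$\|\xi_k\|\le D_k\pi_k+o(\|p_k\|).$$

By Lemma 4.2 and (19) it is enough to prove that $D_k\to0$. The last inequality, with (19) and (22), also gives

$$\|p_k\|\le C(1+D_k)\pi_k. \tag{27}$$

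Let $J$ be the set of iterations which read a vector $z^{(i)}$ that has already been overwritten. For $k\notin J$ we have $w_k=0$. A late iteration outside $J$ is of type II, or has $i(k)>N_k$, or uses its vector for the first time. In the first case $\tau_k\le\pi_k^{a-1}$. In the other two cases $i(k)\to\infty$ and $\tau_k\le2^{-i(k)}$. As $h_k$ is bounded, $D_k\to0$ outside $J$.

For $k\in J$ let $j=j(k)<k$ be the iteration which last overwrote $z^{(i(k))}$. Every reading is followed by an overwriting, so the map $k\mapsto j(k)$ is injective and $j(k)\to\infty$. By (25), the vector $z$ read at iteration $k$ satisfies

$$z=Z_jh_j+o(\|p_j\|)/\sigma_j.$$

Now $\sigma_j\ge\tau_j\pi_j/2$, and $\tau_k\le2\tau_j$ because $i(j)=i(k)$. Therefore (27) gives

$$\tau_k\|z-Z_jh_j\|=o(1)(1+D_j).$$

For large $k$ we have $\|h_k\|\le\Gamma_k$, so the projection does not increase the distance from $h_k$. Thus

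$$\|w_k-h_k\|\le\|z-Z_kh_k\|\le\|z-Z_jh_j\|+o(1).$$

Hence $D_k\le\epsilon_k(1+D_{j(k)})$ for $k\in J$, with $\epsilon_k\to0$.

For all large $k$, in $J$ or not, it follows that $D_k\le\max\{1,D_0,\dots,D_{k-1}\}$. So $D_k$ is bounded. The inequality just proved then shows that $D_k\to0$ in $J$ as well. ∎

## 5. An updating scheme

We now construct $B_k$ and $w_k$ so that neither H2 nor (4) has to be assumed. The scheme keeps two symmetric matrices $B',B''$ of order $t$ and one vector $w''\in\Re^t$, with arbitrary initial values. It uses a symmetrized Broyden update followed by a projection. The analysis is a bounded deterioration argument in the manner of [3]. Projected updates of this kind are used for unconstrained problems in [13].

*Rule B.* Fix $\beta\ge1$. In iteration $k$ do the following.

(i) If $k>0$, let $T=Z_k^TZ_{k-1}$ and replace $B',B'',w''$ by $TB'T^T$, $TB''T^T$, $Tw''$.

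(ii) Move each eigenvalue of $B'$ and $B''$ to the nearest point of $[1/(\beta\Gamma_k),\beta\Gamma_k]$. Project $w''$ onto the ball of radius $\beta\Gamma_k$ about the origin.

(iii) Take $(B_k,w_k)=(B',0)$ in types I and II, and $(B_k,w_k)=(B'',w'')$ in type III.

(iv) After the step, put $\bar\sigma_k=\sigma_k$ in type III and $\bar\sigma_k=0$ otherwise. Let $\nu_k^2=\|p_k^z\|^2+\bar\sigma_k^2$. Add

$$\frac{\xi_k(p_k^z)^T+p_k^z\xi_k^T}{2\nu_k^2}$$

to the matrix which was used, and add $\bar\sigma_k\xi_k/\nu_k^2$ to $w''$.

Here $\nu_k>0$, because $\sigma_k>0$ in type III, while $\tilde g_k\ne0$ and hence $p_k^z\neq0$ in the other types. By (ii), H2 holds automatically.

**LEMMA 5.1.** *Under* H1–H3, *$\sum_k\pi_k^{3/4}<\infty$.*

PROOF. Use the final weights, which satisfy $r_i\ge|\lambda_{*,i}|+\rho$. With $d=x-x_*$,

$$\phi(x)-\phi(x_*)=\tfrac12d^TW_*d+o(\|d\|^2)+\lambda_*^Tc(x)+\sum_i r_i|c_i(x)|.$$

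The last two terms together lie between $\rho\|c(x)\|$ and $C\|c(x)\|$. By H3 there is $K>0$ such that $W_*+2KA_*A_*^T$ is positive definite. Near $x_*$,

$$\rho\|c(x)\|\ge K\|c(x)\|^2=K\|A_*^Td\|^2+o(\|d\|^2).$$

So, for large $k$, the quantity $V_k=\phi(x_k)-\phi(x_*)$ satisfies

$$\kappa\pi_k^2\le V_k\le C(\pi_k^2+\|c_k\|). \tag{28}$$

Since $\Delta\psi_k>0$, (13) and (15) give

$$V_{k+1}\le V_k+C\Gamma_k^5\pi_k^2\le C(\pi_k^b+\|c_k\|).$$

In type I this implies $V_{k+1}^{4/3}\le C\pi_k^{4b/3}=o(\Delta\psi_k)$, by (17) and $b>\frac32$. In types II and III it implies $V_{k+1}\le C\|c_k\|\le C\Delta\psi_k$, by Lemma 4.2, and again $V_{k+1}^{4/3}=o(\Delta\psi_k)$. Hence (10) yields, for large $k$,

$$V_{k+1}+V_{k+1}^{4/3}\le\Phi_k-\phi(x_*).$$

Divide the large indices into consecutive blocks of length $M+1$, and let $U_j\le1$ be the largest $V_k$ in block $j$. Since $\Phi_k$ is nonincreasing,

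$$U_{j+1}(1+U_{j+1}^{1/3})\le U_j.$$

Raise this to the power $1/24$, and use $(1+u)^{1/24}\ge1+\kappa u$ for $0\le u\le1$. We obtain

$$U_j^{1/24}-U_{j+1}^{1/24}\ge\kappa U_{j+1}^{3/8}.$$

Thus $\sum_kV_k^{3/8}<\infty$, and (28) completes the proof. ∎

**THEOREM 5.1.** *Let $B_k$ and $w_k$ be given by Rule* B. *Assume* H1 *and* H3, *and let the Hessians of $f$ and the $c_i$ be Lipschitz continuous near $x_*$. Then, for every $M\ge0$, $x_k\to x_*$,* (P) *holds and*

$$\sum_k\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^2<\infty. \tag{29}$$

*In particular the convergence is one-step Q-superlinear.*

PROOF. Throughout, $k$ is large. By (13), $\nu_k\le C\|p_k\|$. Let $u_k=y_k-H_kp_k^z-\bar\sigma_kh_k$. We first show that

$$\|u_k\|\le C\Gamma_k\pi_k^{1/2}\nu_k. \tag{30}$$

In type III, $\|p_k\|\le C\nu_k$, and (30) follows from the last assertion of Lemma 4.1. In type II, $\sigma_k\le\pi_k^{3/2}$ and $\|\tilde g_k\|\ge\pi_k/2$, so (23) gives $\|p_k^z\|\ge\kappa\pi_k/\Gamma_k$. Hence

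$$|\sigma_k|\le C\Gamma_k\pi_k^{1/2}\|p_k^z\|.$$

By (16) this bound also holds in type I. In both types it gives $\|p_k\|\le C\nu_k$, and then (30) follows from Lemma 4.1.

Give pairs $(B,w)$, with $B$ symmetric, the norm $(\|B\|_F^2+\|w\|^2)^{1/2}$. After stage (ii) of iteration $k$, let

$$E_k'=\|B'-H_k\|_F,\qquad E_k''=\|(B''-H_k,\ w''-h_k)\|.$$

Both are at most $C\Gamma_k$.

Consider stage (iv). Let $X$ be the object which is updated, namely $B'$ or $(B'',w'')$, and let $X^\circ$ be its target, $H_k$ or $(H_k,h_k)$. Let $\mathcal L$ be the corresponding linear map, $B\mapsto Bp_k^z$ or $(B,w)\mapsto Bp_k^z+\sigma_kw$. Then

$$\|\mathcal L\|\le\nu_k,\qquad \mathcal L(X^\circ-X)=\xi_k-u_k,$$

and the update is $X^+=X+\mathcal L^*\xi_k/\nu_k^2$. Consequently

$$\begin{aligned}\|X^+-X^\circ\|^2&\le\|X-X^\circ\|^2-\frac{2\xi_k^T(\xi_k-u_k)}{\nu_k^2}+\frac{\|\xi_k\|^2}{\nu_k^2}\\&\le\|X-X^\circ\|^2-\frac{\|\xi_k\|^2}{2\nu_k^2}+\frac{2\|u_k\|^2}{\nu_k^2}.\end{aligned} \tag{31}$$

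Next consider stage (i) of iteration $k+1$. It is nonexpansive, since $\|T\|\le1$. It maps the old targets close to the new ones, because

$$TH_kT^T-H_{k+1}=Z_{k+1}^T(P_kW_*P_k-P_{k+1}W_*P_{k+1})Z_{k+1}=O(\|p_k\|)$$

and, by the formula in (26),

$$Th_k-h_{k+1}=Z_{k+1}^T(Z_kh_k-Z_{k+1}h_{k+1})=O(\|p_k\|+\|v_{k+1}-v_k\|).$$

Stage (ii) is the projection onto a closed convex set. This set contains the new targets, because $\Gamma_k\to\infty$, the targets are bounded, and $H_k$ is uniformly positive definite. So stage (ii) does not increase the errors.

Combine these facts with (13), (30) and (31). Let $\chi_k=1$ in type III and $\chi_k=0$ otherwise. Then

$$(E_{k+1}')^2\le(E_k')^2-(1-\chi_k)\frac{\|\xi_k\|^2}{2\nu_k^2}+C\Gamma_k^3\pi_k, \tag{32}$$

$$(E_{k+1}'')^2\le(E_k'')^2-\chi_k\frac{\|\xi_k\|^2}{2\nu_k^2}+C\Gamma_k^3\pi_k+C\Gamma_k\|v_{k+1}-v_k\|. \tag{33}$$

By Lemma 5.1, $\sum_k\Gamma_k^3\pi_k<\infty$. Summing (32), we see that $\|\xi_k\|^2/\nu_k^2$ is summable over types I and II. Hence Lemma 4.3 applies, and it gives (P) and (24). We may now sum (33) as well, and conclude that

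$$\sum_k\|\xi_k\|^2/\nu_k^2<\infty.$$

By Lemma 4.2, $\pi_{k+1}=o(\pi_k)$, so $\nu_k\le C\pi_k$ by (19). Then (22) gives

$$\pi_{k+1}/\pi_k\le C\|\xi_k\|/\nu_k+\pi_k^{1/2}.$$

The right side is square summable, and (19) yields (29). ∎

The remaining violation has a price. In Theorems 4.2 and 5.1, (21) shows that $Q_k=\|c_k\|/\pi_k^a$ satisfies

$$Q_{k+1}=(1+o(1))\,\omega\min\{Q_k,1\}(\pi_k/\pi_{k+1})^a.$$

Hence $Q_k\to\infty$, all late iterations are of type III, and $\pi_{k+1}\ge\kappa\pi_k^a$. The Q-order therefore cannot exceed $a$. This ceiling can be placed as near to 2 as desired, but the convergence is never quadratic.

## 6. An example

We report no numerical experiments. Instead we prove that nonmonotonicity alone does not replace the corrections in [25].

In polar coordinates $(\varrho,\vartheta)$ on the right half plane, let

$$f=\vartheta^2/2,\qquad c=\varrho-1.$$

The solution is $x_*=(1,0)$. The multiplier $\lambda(x)$ vanishes identically, and $Z_*^TW_*Z_*=1$.

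Apply the algorithm of [25] with its correction step deleted, with $B_k=1$ and with initial weight $K\ge\rho$. The weight then stays equal to $K$. We use the following features of that algorithm:

- The normal step has length $\min\{|c_k|,\delta_k\}$, and the tangential step has length $s_k=\min\{\delta_k,|\vartheta_k|/\varrho_k\}$.
- Accepted steps satisfy (10), with $\Delta\psi_k\ge K\min\{|c_k|,\delta_k\}$.
- Accepted radii satisfy $\delta_{k+1}\le\gamma_2\delta_k$ for a parameter $\gamma_2>1$.

Put $\eta'=\eta/(3\gamma_2^2)<\frac13$.

**THEOREM 6.1.** *Given $M$, choose $\epsilon\in(0,\frac12)$ with $(1-\epsilon)^{-2(M+1)}\le1+\eta'$, and let $K\ge\max\{\rho,4/\epsilon^2\}$. If $c_0=0$ and $0<\vartheta_0\le\frac12$, then $\vartheta_k\ge(1-\epsilon)^k\vartheta_0$ for all $k$. Hence the iterates do not converge to $x_*$ even R-superlinearly.*

PROOF. We prove by induction that, for all $j$,

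$$s_j=\delta_j,\qquad(1-\epsilon)\vartheta_j\le\vartheta_{j+1}\le\vartheta_j,\qquad 0\le Kc_{j+1}\le f_{j+1}.$$

Suppose that this holds for $j<k$, and put $\bar c=\max\{c_k-\delta_k,0\}$. Then

$$\varrho_{k+1}^2=(1+\bar c)^2+s_k^2,\qquad \vartheta_{k+1}=\vartheta_k-\arctan\frac{s_k}{1+\bar c}.$$

As $\bar c\le\frac18$ and $s_k\le\frac12$, it follows that

$$\bar c+s_k^2/3\le c_{k+1}\le\bar c+s_k^2/2,\qquad \vartheta_k-s_k\le\vartheta_{k+1}\le\vartheta_k. \tag{34}$$

The induction hypothesis gives $\Phi_k\le2(1-\epsilon)^{-2M}f_k\le\frac43\vartheta_k^2$. By (10) and (34), $Ks_k^2/3\le\Phi_k$, and so $s_k\le\epsilon\vartheta_k<\vartheta_k/\varrho_k$. Therefore

$$s_k=\delta_k,\qquad \vartheta_{k+1}\ge(1-\epsilon)\vartheta_k,\qquad \Phi_k\le2(1+\eta')f_{k+1}.$$

It remains to show that $Kc_{k+1}\le f_{k+1}$. There are three cases.

1) If $k=0$, then (10) gives $Kc_1\le f_0-f_1\le f_1$.

2) If $k\ge1$ and $c_k\le\delta_k$, then (34) at $k$ and $k-1$ gives $c_{k+1}\le\frac12\gamma_2^2s_{k-1}^2\le\frac32\gamma_2^2c_k$. Hence $\eta\Delta\psi_k\ge2\eta'Kc_{k+1}$, and (10) gives

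$$f_{k+1}+(1+2\eta')Kc_{k+1}\le2(1+\eta')f_{k+1}.$$

This is the required inequality.

3) If $c_k>\delta_k$, then (34) gives $c_{k+1}\le c_k-\delta_k/2$ and $f_{k+1}\ge f_k-\delta_k/2$. Since $K\ge1$, we have $Kc_{k+1}\le f_k-\delta_k/2\le f_{k+1}$.

This completes the induction. Finally, $\|x_k-x_*\|\ge\sin\vartheta_k\ge\frac12(1-\epsilon)^k\vartheta_0$. ∎

## References

[1] L. T. Biegler, J. Nocedal and C. Schmid, "A reduced Hessian method for large-scale constrained optimization", *SIAM J. Optim.* **5** (1995) 314–347.

[2] J. F. Bonnans, "Asymptotic admissibility of the unit stepsize in exact penalty methods", *SIAM J. Control Optim.* **27** (1989) 631–641.

[3] C. G. Broyden, J. E. Dennis and J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods", *J. Inst. Math. Appl.* **12** (1973) 223–245.

[4] R. H. Byrd, "An example of irregular convergence in some constrained optimization methods that use the projected Hessian", *Math. Programming* **32** (1985) 232–237.

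[5] R. H. Byrd, "On the convergence of constrained optimization methods with accurate Hessian information on a subspace", *SIAM J. Numer. Anal.* **27** (1990) 141–153.

[6] R. H. Byrd, R. B. Schnabel and G. A. Shultz, "A trust region algorithm for nonlinearly constrained optimization", *SIAM J. Numer. Anal.* **24** (1987) 1152–1170.

[7] R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal and H. C. Pedersen, "The watchdog technique for forcing convergence in algorithms for constrained optimization", *Math. Programming Study* **16** (1982) 1–17.

[8] J. E. Dennis, M. El-Alem and M. C. Maciel, "A global convergence theory for general trust-region-based algorithms for equality constrained optimization", *SIAM J. Optim.* **7** (1997) 177–207.

[9] J. C. Gilbert, "On the local and global convergence of a reduced quasi-Newton method", *Optimization* **20** (1989) 421–450.

[10] N. I. M. Gould, "On the convergence of a sequential penalty function method for constrained minimization", *SIAM J. Numer. Anal.* **26** (1989) 107–128.

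[11] L. Grippo, F. Lampariello and S. Lucidi, "A nonmonotone line search technique for Newton's method", *SIAM J. Numer. Anal.* **23** (1986) 707–716.

[12] C. B. Gurwitz, "Local convergence of a two-piece update of a projected Hessian matrix", *SIAM J. Optim.* **4** (1994) 461–485.

[13] R. Jiang, Q. Jin and A. Mokhtari, "Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence", in *Proc. 36th Conference on Learning Theory* (2023).

[14] Q. Jin and H. Yu, "Global complexity of quasi-Newton method for linear equality constrained problem", arXiv:2612.40203.

[15] N. Maratos, "Exact penalty function algorithms for finite dimensional and control optimization problems", Ph.D. Thesis, University of London, 1978.

[16] D. Q. Mayne and E. Polak, "A superlinearly convergent algorithm for constrained optimization problems", *Math. Programming Study* **16** (1982) 45–61.

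[17] J. Nocedal and M. L. Overton, "Projected Hessian updating algorithms for nonlinearly constrained optimization", *SIAM J. Numer. Anal.* **22** (1985) 821–850.

[18] E. R. Panier and A. L. Tits, "A superlinearly convergent feasible method for the solution of inequality constrained optimization problems", *SIAM J. Control Optim.* **25** (1987) 934–950.

[19] E. R. Panier and A. L. Tits, "Avoiding the Maratos effect by means of a nonmonotone line search I. General constrained problems", *SIAM J. Numer. Anal.* **28** (1991) 1183–1195.

[20] M. J. D. Powell and Y. Yuan, "A trust region algorithm for equality constrained optimization", *Math. Programming* **49** (1991) 189–211.

[21] S. Ulbrich, "On the superlinear local convergence of a filter-SQP method", *Math. Programming* **100** (2004) 217–245.

[22] A. Vardi, "A trust region algorithm for equality constrained minimization: convergence properties and implementation", *SIAM J. Numer. Anal.* **22** (1985) 575–591.

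[23] Y. Wu, Y. Wang and Y. Hu, "On primal superlinear convergence of stabilized sequential quadratic programming", arXiv:2611.36313.

[24] Y. Yuan, "An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations", *Math. Programming* **32** (1985) 224–231.

[25] J. Zhang and D. Zhu, "A nonmonotonic trust region method for constrained optimization problems", *J. Austral. Math. Soc. Ser. B* **40** (1999) 542–567.
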